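# Jacobi methods with Newton steps and quadratic convergence without Hessian orthogonality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jacobi methods with Newton steps converge locally quadratically to a nondegenerate minimum if the search directions are pairwise orthogonal with respect to the Hessian. We determine which of these relations can be dropped when a sweep may repeat directions. For one-dimensional search spaces, join two directions by an edge if they are not orthogonal. We prove that a graph arises from some Hessian with a quadratically convergent sweep if and only if none of its components with more than one vertex is a tree, a cycle or a complete graph. In these three cases, every prescribed order of the steps is at best linearly convergent in the worst case. In every dimension $n\ge4$ there are Hessians with a single orthogonal pair for which $O(n)$ steps per sweep suffice. The Hessians that admit quadratic convergence form a null set, but non-orthogonal ones do occur in noisy non-unitary joint diagonalization.

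**Keywords:** Jacobi algorithms, quasi-cyclic sweeps, products of projections, lower bounds, joint diagonalization.

## 1 Introduction

The fast local convergence of Jacobi-type methods is usually explained by orthogonality. If the search spaces are mutually orthogonal with respect to the Hessian at a nondegenerate minimum, one sweep squares the error. This was shown for exact subspace searches by Hüper [1] and Kleinsteuber [2], and for Newton steps by Kleinsteuber and Shen [3]. Remark 1 of [3] adds that quadratic convergence requires orthogonality. In the joint diagonalization experiments of that paper, noise appears to reduce the convergence to a linear one.

The remark is correct for the sweeps of [3], which visit each search space once. Sweeps with repetitions, called quasi-cyclic, are also well established. Mascarenhas [4] and Rhee and Hari [5] use them to obtain cubic convergence for the symmetric eigenvalue problem, where orthogonality already holds. We ask whether repetitions can take the place of orthogonality, with the steps themselves unchanged.

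After linearization, the question is whether a product of orthogonal projections can vanish. Haller and Szwarc [6] give a Gram matrix criterion for a given sequence of hyperplane projections to send every vector to zero in the limit. Shi et al. [7] show that pairwise averaging of $n$ numbers can be made to terminate exactly when $n$ is a power of two; there, the directions are linearly dependent. Peng and Yin [8] observe that modified step sizes make the iteration for two coordinates nilpotent. We know of no earlier classification for linearly independent directions and unmodified steps.

For one-dimensional search spaces, we determine all patterns of orthogonality that are compatible with quadratic convergence. For $n\ge4$ and suitable Hessians, the $n(n-1)/2$ orthogonality relations can be reduced to one, and never to none. With at least four blocks of dimension at least two, there are examples in which no two blocks are orthogonal. These are existence results: the Hessians satisfy other algebraic equations, and the sweep depends on the Hessian. Finally, we construct noisy joint diagonalization problems on which eleven additional steps per sweep restore the quadratic convergence of the algorithm of [3].

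## 2 Jacobi-type methods with repeated directions

We work in the setting of [3]. Let $f$ be a smooth function on an $n$-dimensional manifold $M$, and let $x^*$ be a local minimum with nondegenerate Hessian. Let $\mu_x\colon\mathbb R^n\to M$ be local parametrizations with $\mu_x(0)=x$ that depend smoothly on $x$. Fix a decomposition $\mathbb R^n=V_1\oplus\dots\oplus V_N$, and write $V_i$ also for a basis matrix of the $i$-th space. A *sweep* is any finite word $w=(i_1,\dots,i_L)$ in the letters $1,\dots,N$.

**Algorithm 1** *Sweep $w$ with Newton steps*

> INPUT: $x^{(0)}\in M$.
>
> FOR $k=1,\dots,L$ DO
>
> STEP 1. With $\varphi(t)=f(\mu_{x^{(k-1)}}(V_{i_k}t))$, put $t^*=-\nabla^2\varphi(0)^{-1}\nabla\varphi(0)$.
>
> STEP 2. Put $x^{(k)}=\mu_{x^{(k-1)}}(V_{i_k}t^*)$.
>
> OUTPUT: $s_w(x^{(0)})=x^{(L)}$.

We use the coordinates given by $\mu_{x^*}$ and the basis $(V_1,\dots,V_N)$. Then $x^*=0$, and the Hessian is a positive definite matrix $H=(h_{ij})$. Throughout this section, norms, adjoints and orthogonality refer to $\langle x,y\rangle=x^\top Hy$.

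In these coordinates $\mu_x(v)=x+v$ to first order. The gradient in Step 1 is $V_i^\top Hx+O(\|x\|^2)$, and the Hessian is $V_i^\top HV_i+O(\|x\|)$. Hence, as shown in [3], a step in $V_i$ is a smooth map
$$r_i(x)=P_ix+O(\|x\|^2),\tag{1}$$
where $P_i$ is the orthogonal projection onto $V_i^\perp$. Put $P_w=P_{i_L}\cdots P_{i_1}$. The sweep is *quadratically convergent*, meaning $\|s_w(x)\|=O(\|x\|^2)$, if and only if $P_w=0$. Borrowing a term from matrix semigroups [9], we call $H$ *mortal* if such a word exists.

**Theorem 1 ([3]).** *If the $V_i$ are pairwise orthogonal, the sweep $(1,\dots,N)$ is quadratically convergent.*

Without repetitions, the hypothesis cannot be weakened.

**Lemma 1.** *If $P_w=0$ and the letter $i$ occurs exactly once in $w$, then $V_i$ is orthogonal to all other $V_j$.*

*Proof.* Write $P_w=AP_iB$, and let $W=\sum_{j\ne i}V_j$. Every $u\in W^\perp$ is fixed by $B$ and by $A^*$. Thus $0=\langle u,P_wu\rangle=\|P_iu\|^2$. So $W^\perp\subset V_i$, and the dimensions agree. ∎

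Suppose now that all $V_i$ are one-dimensional, so that $V_i=e_i$. Then $P_i$ changes only one coordinate:
$$x_i\leftarrow-\frac1{h_{ii}}\sum_{j\ne i}h_{ij}x_j.\tag{2}$$
The *graph of $H$* has the vertices $1,\dots,n$, and distinct vertices $i,j$ are adjacent if $h_{ij}\neq0$. Rescaling a direction by a nonzero factor changes neither the graph nor the projections. The following is our main result.

**Theorem 2.** *Let all search spaces be one-dimensional, and let $G$ be a graph on $n$ vertices.*

*(a) Suppose that some component of $G$ with at least two vertices is a tree, a cycle or a complete graph. For every $f$ and $\mu$ whose Hessian has graph $G$, there are $c,\delta>0$ with the following property. For every word $w$ of length $L\ge1$ and every $0<\eta\le\delta$, some $x$ with $\|x\|\le\eta$ satisfies*
$$\|s_w(x)\|\ge\eta\,c^L.$$
*Moreover, no sweep is quadratically convergent.*

*(b) For every other $G$, there are a positive definite $H$ with graph $G$ and a sweep that is quadratically convergent for all $f$ and $\mu$ with Hessian $H$.*

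Part (a) covers all initial segments of any prescribed infinite order, periodic or not. Since (2) is a Gauss–Seidel step, the theorem also identifies the sparsity patterns of positive definite systems that a fixed finite sequence of Gauss–Seidel steps can solve from every starting point.

We prove (a) in Section 2.1 and (b) in Sections 2.2–2.4.

### 2.1 Trees, cycles and complete graphs

We first reduce the lower bound to the linearization.

**Lemma 2.** *For search spaces of any dimensions, there is $\delta>0$ such that, for every word $w$ of length $L$ and every $0<\eta\le\delta$, some $x$ with $\|x\|\le\eta$ satisfies $\|s_w(x)\|\ge\frac12\eta\,4^{-L}\|P_w\|^2$.*

*Proof.* By (1), choose $\kappa,\delta>0$ with $\kappa\delta\le1$ and $\|r_i(x)-P_ix\|\le\kappa\|x\|^2$ for $\|x\|\le\delta$. On this ball a step at most doubles the norm. Since the $P_i$ are contractions, $\|x\|\le2^{-L}\delta$ implies
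$$\|s_w(x)-P_wx\|\le\kappa\sum_{k=0}^{L-1}4^k\|x\|^2\le\tfrac13\kappa4^L\|x\|^2.$$
Take $x$ of norm $\eta4^{-L}\|P_w\|$ with $\|P_wx\|=\|P_w\|\|x\|$. ∎

*Proof of Theorem 2(a).* By Lemma 2 it suffices to prove $\|P_w\|\ge c_0\gamma^L$ with constants $c_0,\gamma>0$. The coordinates of a component span an invariant subspace, on which the steps of the other components act trivially. We may therefore assume that $G$ is connected and $n\ge2$. Scale $H$ to unit diagonal, and let $\gamma\in(0,1)$ be the least $|h_{ij}|$ over all edges.

*Complete graphs.* If $x\perp e_i$ and $j\ne i$, then
$$\|P_jx\|^2=\|x\|^2-\langle x,e_j-h_{ij}e_i\rangle^2\ge h_{ij}^2\|x\|^2.$$
After a step $i$ the iterate is orthogonal to $e_i$. Starting from $0\ne x\perp e_{i_1}$, we obtain $\|P_wx\|\ge\gamma^L\|x\|$.

*Trees.* After changing signs of directions, all off-diagonal entries are nonpositive. Start from $(1,\dots,1)^\top$. Every vertex has a neighbour, so by (2) all coordinates are at least $\gamma^L$ after $L$ steps.

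*Cycles.* Number the vertices along the cycle, and change signs so that $h_{i,i+1}<0$ for $i<n$. If $h_{1n}<0$, the preceding argument applies. If $h_{1n}>0$, we use positivity of $2\times2$ minors, an idea from the theory of cyclic variation diminishing maps [10].

Apply the steps to an $n\times2$ matrix with rows $\xi_1,\dots,\xi_n$, extended by $\xi_{i+n}=-\xi_i$. Step $i$ replaces $\xi_i$ by $a\xi_{i-1}+b\xi_{i+1}$ with $a,b\ge\gamma$. Let
$$D=\min\{\det(\xi_i,\xi_j):i<j<i+n\}.$$
This is positive for the initial rows $\xi_i=(\cos(\pi i/n),\sin(\pi i/n))$.

Because $\det(\xi_j,\xi_i)=\det(\xi_i,\xi_{j+n})$, every determinant affected by step $i$ has the form $\det(\xi_i,\xi_j)$ with $i<j<i+n$. Its new value is
$$a\det(\xi_{i-1},\xi_j)+b\det(\xi_{i+1},\xi_j).$$
The first determinant is zero for $j=i+n-1$ and at least $D$ otherwise. The second is zero for $j=i+1$ and at least $D$ otherwise. As $n\ge3$, the new minimum is at least $\gamma D$. Hence $\|P_w\|^2$ is at least a positive constant times $\gamma^L$. ∎

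### 2.2 Two examples in dimension four

Write $H^{-1}=(c_{ij})$. We call $H$ *admissible* if it is mortal, its graph is connected, and
$$c_{ij}c_{jk}c_{ki}<0\quad\text{for some }i,j,k.\tag{3}$$
Condition (3) will allow us to add further directions. We begin with admissible matrices for two graphs: the *diamond*, which is $K_4$ without one edge, and the *paw*, which is a triangle with one pendant edge.

**Lemma 3.** *Let $n=4$ and $h_{12}=0$. Put $d=-h_{34}$ and*
$$a=\frac{h_{13}^2}{h_{11}}+\frac{h_{23}^2}{h_{22}},\quad b=\frac{h_{14}^2}{h_{11}}+\frac{h_{24}^2}{h_{22}},\quad\beta=\frac{h_{23}h_{24}}{h_{22}},\quad g=\frac{h_{13}h_{14}}{h_{11}}+\beta.$$
*Assume $g\ne0$, and put $\sigma=gh_{33}/a$, $\tau=gh_{44}/b$ and $\theta=\sigma+\tau+d$. If*
$$g(g+d)=ab,\qquad g\,\theta(\theta+\beta)=\beta\sigma\tau,\tag{4}$$
*then $P_{w_0}=0$ for the word of length 15*
$$w_0=(1,2,3,4,\ \ 1,2,3,2,4,\ \ 1,2,3,4,\ \ 1,2).$$

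*Proof.* Let $\omega=gx_3+bx_4$. The steps $1,2,3$ give $h_{33}x_3'=ax_3+(g+d)x_4$, so $x_3'=\omega/\sigma$. A subsequent step 4 gives
$$h_{44}x_4'=\omega+dx_3'=(\sigma+d)x_3'.$$
Thus after the first group, $(x_3,x_4)$ is a multiple of $(h_{44},\sigma+d)$. It is zero if $\omega$ was zero.

Start the second group from $(x_3,x_4)=(h_{44},\sigma+d)$. Here $\omega=b\theta$, so $x_3'=b\theta/\sigma$. The additional step 2 adds $\beta(x_3'-h_{44})$ to $h_{44}x_4'$. The new value of $\omega$ therefore satisfies
$$h_{44}\omega'=b\big((\theta+\beta)x_3'-\beta h_{44}\big)=b^2\Big(\frac{\theta(\theta+\beta)}\sigma-\frac{\beta\tau}g\Big)=0.$$
The third group now gives $x_3=x_4=0$, and the last gives $x_1=x_2=0$. ∎

**Example 1 (diamond).** The matrix
$$H_0=\begin{pmatrix}9&0&-2&2\\0&2&-1&-1\\-2&-1&493&-16\\2&-1&-16&221\end{pmatrix}$$
is irreducibly diagonally dominant, hence positive definite. It satisfies (4) with
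$$a=b=\tfrac{17}{18},\quad g=\tfrac1{18},\quad\beta=\tfrac12,\quad d=16,\quad\sigma=29,\quad\tau=13.$$
The last two columns of $H_0^{-1}$ are positive multiples of $(48,125,233,17)^\top$ and $(-112,269,17,521)^\top$. Hence $c_{13}c_{34}c_{41}<0$, and $H_0$ is admissible.

If we vary only $h_{33}=17\sigma$ and $h_{44}=17\tau$, the conditions become
$$\sigma+\tau=\theta-16,\qquad9\sigma\tau=\theta(\theta+\tfrac12).$$
For large $\theta$ these have real solutions, and both $\sigma$ and $\tau$ tend to $+\infty$. After scaling, we obtain non-diagonal matrices with unit diagonal and $P_{w_0}=0$ arbitrarily close to the identity.

**Example 2 (paw).** For $7\le t\le8$, the matrix
$$H=\begin{pmatrix}224-t&0&1&0\\0&16&1&1\\1&1&t&1\\0&1&1&16\end{pmatrix}$$
is strictly diagonally dominant. The output of the word $v=(1,4,3,2,4,3,2)$ depends only on the input pair $(x_2,x_3)$.

For the pair $(16+t,\,224-t)$, the successive new coordinates are
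$$-1,\ -15,\ -1,\ 1,\ 0,\ 0,\ 0.$$
For the pair $(256t,\,0)$, they are
$$0,\ \ -16t,\ \ -240,\ \ 15+t,\ \ \frac{225-t}{16},\ \ -\frac{15(31+t)}{16t},\ \ \frac{t^2-210t+465}{256t}.$$
So the induced map on $(x_2,x_3)$ has rank one. Its range equals its kernel when
$$\chi(t)=(224-t)(t^2-210t+465)+240(31+t)(16+t)$$
vanishes. Since $\chi(7)=2308$ and $\chi(8)=-23976$, such a $t$ exists. For this $t$, the word $(v,v,1,4)$ has product zero.

The Schur complement of $h_{11}$ has off-diagonal entries 1 and diagonal entries greater than 1. Hence $c_{23},c_{34},c_{42}$ are all negative, and $H$ is admissible.

### 2.3 Adding a direction

Let $\mathcal S$ be the set of all $P_w$, including the identity, and let $\overline{\mathcal S}$ be its closure. Both sets are closed under products and adjoints.

Put $u_i=H^{-1}e_i$, so that $\langle u_i,x\rangle=x_i$ and $\langle u_i,u_j\rangle=c_{ij}$. For an index set $I$, let $\Pi_I$ be the orthogonal projection onto
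$$E_I=\operatorname{span}\{u_i:i\in I\}=\{x:(Hx)_k=0\text{ for }k\notin I\}.$$
The entries $x_i$, $i\in I$, are coordinates on $E_I$, and $\Pi_I$ preserves them. Powers of a product of orthogonal projections converge to the projection onto the intersection of their ranges [11]. Therefore
$$\Pi_I=\lim_{m\to\infty}\Big(\prod_{k\notin I}P_k\Big)^m\in\overline{\mathcal S}.\tag{5}$$

**Lemma 4.** *If the graph of $H$ is connected and $x,y\neq0$, then $\langle y,Bx\rangle\ne0$ for some $B\in\mathcal S$.*

*Proof.* The span of $\mathcal Sx$ is invariant under all $P_i$. It contains some $e_i$, because some $x-P_ix$ is a nonzero multiple of $e_i$. If it contains $e_i$ and $j$ is adjacent to $i$, it contains $e_i-P_je_i$, a nonzero multiple of $e_j$. Hence it is all of $\mathbb R^n$. ∎

For a unit vector $z\in\mathbb R^n$ and $0<s<1$, define
$$H[z,s]=\begin{pmatrix}H&\sqrt s\,Hz\\\sqrt s\,(Hz)^\top&1\end{pmatrix}.$$
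This matrix is positive definite, with
$$H[z,s]^{-1}=\begin{pmatrix}H^{-1}&0\\0&0\end{pmatrix}+\frac1{1-s}\begin{pmatrix}s\,zz^\top&-\sqrt s\,z\\-\sqrt s\,z^\top&1\end{pmatrix}.\tag{6}$$
The neighbours of the new vertex form the support of $Hz$, which can be any nonempty set.

The vector $u=(e_{n+1}-\sqrt s\,z)/\sqrt{1-s}$ is a unit normal to $\mathbb R^n$. A word in the old letters with product $B$ now acts as $\hat B=B\oplus1$ on $\mathbb R^n\oplus\mathbb Ru$. The new projection $P=P_{n+1}$ has range
$$(\mathbb R^n\cap z^\perp)\oplus\mathbb R\zeta,\qquad\zeta=\sqrt{1-s}\,z-\sqrt s\,u.$$
In particular $Pu=-\sqrt s\,\zeta$, and so
$$\langle u,P\hat BPu\rangle=s\big((1-s)\langle z,Bz\rangle+s\big).\tag{7}$$

**Lemma 5.** *If $H$ is admissible and $z$ is a unit vector, there are arbitrarily small $s>0$ for which $H[z,s]$ is admissible.*

*Proof.* With $i,j,k$ from (3), we have $R:=\Pi_i\Pi_j\Pi_k\Pi_i=-\vartheta\Pi_i$, where
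$$\vartheta=\frac{|c_{ij}c_{jk}c_{ki}|}{c_{ii}c_{jj}c_{kk}}\in(0,1).$$
By Lemma 4, choose $B_0\in\mathcal S$ with $\Pi_iB_0z\ne0$. For odd $m$,
$$\langle z,B_0^*R^mB_0z\rangle=-\vartheta^m\|\Pi_iB_0z\|^2.$$
By (5), there are thus $B\in\mathcal S$ with $\langle z,Bz\rangle$ negative and arbitrarily close to zero. Define $s$ by
$$\frac s{1-s}=-\langle z,Bz\rangle.\tag{8}$$
If $P_w=0$ for $H$, then $\hat P_w$ is the projection onto $\mathbb Ru$. By (7), $\hat P_wP\hat BP\hat P_w=0$. The new graph is connected, and by (6) condition (3) persists for small $s$. ∎

### 2.4 Graphs without triangles

It remains to find starting matrices for graphs that contain neither a diamond nor a paw. We first reduce the rank to one on a tree, and then use a cycle to remove the last dimension.

Suppose that the graph of $H$ is a tree, with signs chosen so that $h_{ij}\le0$ for $i\ne j$. By (2) and (5), all $\Pi_I$ are entrywise nonnegative. For $i\in I$, the vector $x=\Pi_Ie_i$ satisfies $x_i=1$ and $h_{kk}x_k=\sum_{l\ne k}|h_{kl}|x_l$ for $k\notin I$. Hence $x_k>0$ whenever the path from $i$ to $k$ meets $I$ only in $i$. This has two consequences.

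- **(T1)** All entries of $H^{-1}$ are positive.
- **(T2)** On $E_{ij}$ we have $x_k=\alpha x_i+\alpha'x_j$ with $\alpha,\alpha'\ge0$. If the path from $i$ to $k$ avoids $j$, then $\alpha>0$, so $\Pi_{kj}$ maps $E_{ij}$ bijectively onto $E_{kj}$.

The next proof exchanges two indices by way of a third leaf, a standard move in pebble motion on graphs [12].

**Lemma 6.** *Let the graph of $H$ be a tree with at least three leaves, and let $\mathcal S$ contain an element of rank one. For every unit vector $z_0$ and every $s_0\in(0,1)$, there are a word $w$ and a continuous function $s(z)\in(0,s_0)$, defined for unit vectors $z$ near $z_0$, such that $P_w$ has rank at most one for $H[z,s(z)]$.*

*Proof.* Choose signs as above. Let $A\in\mathcal S$ have range $\mathbb Rp$. By Lemma 4 we may assume that $p$ is not parallel to $z_0$. Put $y=p-\langle z,p\rangle z$.

For $B\in\mathcal S$, the product $\hat A^*P\hat BP\hat A$ has rank at most one if the form $\langle\cdot,P\hat BP\,\cdot\rangle$ is degenerate on $\operatorname{span}\{p,u\}$. Since $Pp=y+\langle\zeta,p\rangle\zeta$ and $Pu=-\sqrt s\,\zeta$, the determinant of this form is
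$$s\big((1-s)\Delta(B)+s\langle y,By\rangle\big),$$
where
$$\Delta(B)=\langle y,By\rangle\langle z,Bz\rangle-\langle y,Bz\rangle\langle z,By\rangle.$$
We want to define $s(z)$ by $s/(1-s)=-\Delta(B)/\langle y,By\rangle$. It suffices to make this ratio positive and arbitrarily small at $z=z_0$. By approximation, we may do so with $B\in\overline{\mathcal S}$. From now on let $z=z_0$.

Choose $i,j$ such that the functionals $x_i,x_j$ are independent on $F=\operatorname{span}\{y,z\}$. Some leaf, possibly $i$ itself, is joined to $i$ by a path avoiding $j$. Label this leaf 1, and label two other leaves 2 and 3. By (T2), $B_0=\Pi_{12}\Pi_{1j}\Pi_{ij}$ maps $F$ bijectively onto $E_{12}$.

Consider $\Gamma=\Pi_{12}\Pi_{13}\Pi_{23}$ on $E_{12}$. In coordinates its factors act as
$$(x_1,x_2)\mapsto(x_3,x_2)\mapsto(x_3,x_1')\mapsto(x_2',x_1').$$
By (T2), each arrow replaces one entry by a combination of both with positive coefficients, and so has positive determinant. The final entries appear in reversed order. Thus the matrix of $\Gamma$ has positive entries and negative determinant.

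As $\Gamma$ is a contraction, its eigenvalues satisfy $1\ge\lambda>-\lambda'>0$. An eigenvector for $\lambda'$ has $x_1x_2<0$.

We may assume that $B_0y$ is not such an eigenvector. If it is, replace $B_0$ by $\Pi_{12}\Pi_{23}B_0$. Indeed, $\Pi_{12}\Pi_{23}$ is a bijection of $E_{12}$ that preserves $x_2$, so it could keep $B_0y$ on its line only by fixing it. A fixed vector lies in $E_{12}\cap E_{23}=\mathbb Ru_2$, and by (T1) it cannot have $x_1x_2<0$.

Now take $B=(\Gamma^mB_0)^*\Gamma^{m+1}B_0$. There are $\kappa_1,\kappa_2>0$ such that, as $m\to\infty$,
$$\langle y,By\rangle=\lambda^{2m+1}(\kappa_1+o(1)),\qquad\Delta(B)=(\lambda\lambda')^{2m+1}\kappa_2.$$
Here $\kappa_1$ is the squared norm of the $\lambda$-eigencomponent of $B_0y$, and $\kappa_2$ is the Gram determinant of $B_0y,B_0z$. The required ratio is positive for large $m$ and tends to zero. ∎

**Lemma 7.** *Let $T$ be a tree with at least three leaves, and let $K$ be a set of at least two pairwise nonadjacent vertices of $T$. The graph obtained by joining a new vertex to all of $K$ is the graph of an admissible matrix.*

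*Proof.* The tree contains a star with three leaves. For any positive definite matrix with this star as its graph, the product of the three leaf projections has rank one. Add the other vertices of $T$ one at a time by Lemma 6, taking $z_0$ parallel to $u_i$ to attach a leaf at $i$. By Theorem 2(a) the resulting products are nonzero, so they have rank one. We obtain an $n\times n$ matrix $H$ with graph $T$ and a product of rank one. Choose signs so that (T1) and (T2) hold.

Take distinct $i,j\in K$ and an interior vertex $k$ of the path between them. The nonzero vector $z=c_{kj}u_i-c_{ki}u_j\in E_{ij}$ has $z_k=0$. Both coefficients in (T2) are positive, so $z_iz_j<0$. Add small nonzero multiples of $u_l$ for the other $l\in K$, and adjust the coefficient of $u_i$ to keep $z_k=0$. Now $Hz$ has support $K$, and still $z_iz_j<0$.

Let $z(t)$ be the normalization of $z+tu_i$. Apply Lemma 6 at $z(0)$ with small $s_0$, and put $H_t=H[z(t),s(z(t))]$. For small $|t|$, this matrix has the required graph. From here on all quantities refer to $H_t$. By (6) and (T1),
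$$c_{ij}\,c_{j,n+1}\,c_{n+1,i}<0,\qquad\operatorname{sign}c_{k,n+1}=-\operatorname{sign}t.$$
So (3) holds, and it remains to find a small $t$ for which $H_t$ is mortal.

The word from Lemma 6 has a product $A_t$ of rank at most one. If $A_0=0$, we are done. Otherwise the range of $A_t$ is spanned, for small $|t|$, by a continuous vector $p_t\ne0$. By Lemma 4 there are words with products $B,B'$ such that $\langle u_k,Bp_t\rangle$ and $\langle u_{n+1},B'p_t\rangle$ are nonzero near $t=0$. Then
$$\langle p_t,B^*\Pi_k\Pi_{n+1}B'p_t\rangle=\frac{\langle u_k,Bp_t\rangle\,c_{k,n+1}\,\langle u_{n+1},B'p_t\rangle}{c_{kk}\,c_{n+1,n+1}}$$
has opposite signs at $t=\pm t_0$ for some small $t_0>0$.

Replace the two projections by finite powers as in (5), large enough to retain these two signs. This gives a fixed word with product $R_t$ for which the continuous function $\langle p_t,R_tp_t\rangle$ changes sign on $[-t_0,t_0]$. At a zero of this function, $A_t^*R_tA_t=0$. ∎

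*Proof of Theorem 2(b).* Components can be treated separately and their words concatenated. An isolated vertex needs one step. So let $G$ be connected and neither a tree, a cycle nor complete.

It suffices to find an induced subgraph that is the graph of an admissible matrix. Lemma 5 then adds the remaining vertices with their prescribed neighbours, in any order that keeps the graph connected.

Suppose that $G$ contains a triangle, and extend it to a maximal clique. Some vertex outside the clique has a neighbour in it, and by maximality also a non-neighbour. These three vertices and one more vertex of the clique induce a diamond or a paw. Use Example 1 or 2.

Otherwise $G$ has no triangle. As it is not a path or a cycle, it has a vertex of degree at least three, and hence an induced star with three leaves. Extend this star to a maximal induced tree $T$. Since $T\ne G$, some vertex outside $T$ has a neighbour in $T$. By maximality it has at least two, and they are pairwise nonadjacent. Use Lemma 7. ∎

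### 2.5 Short sweeps and blocks

The preceding proof gives no useful bound on the length of the sweep. In the extreme case of one orthogonal pair, linear length is possible.

**Theorem 3.** *Let $n\ge4$ and $N\ge4$.*

*(a) For one-dimensional search spaces, there is a Hessian with exactly one orthogonal pair and a quadratically convergent sweep of length at most $13n/2+O(1)$.*

*(b) For one-dimensional search spaces, there is one sweep that is quadratically convergent for all Hessians in a submanifold of codimension $n-1$ of the positive definite matrices.*

*(c) For $N$ blocks of any dimensions at least two, there is a Hessian for which no two blocks are orthogonal, with a quadratically convergent sweep of length at most $13N+O(1)$.*

*Proof.* (a) Let $n=2+2k$. Split the space of Example 1 as $U\oplus U^\perp$, where $U=\operatorname{span}\{e_1,e_2\}$. Form the orthogonal sum $U\oplus F_1\oplus\dots\oplus F_k$ with $k$ copies of $U^\perp$. As directions take $e_1,e_2$ and a copy of $e_3,e_4$ in each $U\oplus F_j$. They form a basis.

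Directions from different copies have the same inner product as their $U$-components. This is $17/18$ or $1/18$, so only $e_1,e_2$ are orthogonal.

The word $w_0$ for copy $j$ annihilates $U\oplus F_j$ and fixes the other summands. Hence the concatenation of these words has product zero. As $P_2P_1$ is idempotent, each junction $(1,2,1,2)$ can be shortened to $(1,2)$, which leaves $13k+2$ steps.

For odd $n$, replace one copy by a fixed five-dimensional extension from Lemma 5. Choose its $z$ orthogonal neither to any of $e_1,\dots,e_4$ nor to the $U$-component of $e_3$ or of $e_4$. No new orthogonal pair arises, and the length changes by a constant.

(b) Near $H_0$, the equations $h_{12}=0$ and (4) define a submanifold of codimension three. The first equation in (4) determines $h_{34}$. The second determines $h_{44}$, because its derivative in $\tau$ is $g(2\theta+\beta)-\beta\sigma\ne0$ at $H_0$.

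For the induction step, fix the words used in Lemma 5 at an admissible point of the submanifold. Then (8) defines $s$ as a smooth function of nearby $(H,z)$. The data $H,z,s$ and the length of the new direction are local coordinates on the larger positive definite matrices. So each new direction raises the codimension by one.

(c) Take the direct sum of two $N\times N$ matrices from (a), numbered so that their orthogonal pairs differ. Let block $i$ contain the $i$-th direction of both, and fill it up with directions orthogonal to all others. The two words annihilate their respective summands, and a step in block $i$ annihilates its additional directions. Concatenate the words. ∎

*Remark 1.* One orthogonal pair is the minimum in (a), by Theorem 2(a). The length is optimal up to a constant factor, since every direction must be used. For comparison with (b), the hypothesis of Theorem 1 has codimension $n(n-1)/2$. We do not know whether $n-1$ is the least possible codimension.

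*Remark 2.* For one-dimensional search spaces and $n\ge2$, the mortal matrices form a null set. Each $P_w$ is rational in $H$, and by Theorem 2(a) it is not identically zero.

For $n\ge5$, no finite system of polynomial equations and inequalities describes this set. To see this, fix an admissible $H$ of size $n-1$ and a unit vector $z$. Along $H[z,s]$, each $P_w$ is polynomial in $\sqrt s$ by (2). It is nonzero at $s=1$, where every step fixes the kernel of the singular matrix. So each word works for only finitely many $s$, while Lemma 5 gives infinitely many mortal values. The mortal set thus meets a line segment in a countably infinite set and is not semialgebraic. It also follows that the shortest quadratically convergent sweep has no length bound in terms of $n$ alone.

## 3 An application in signal separation

We return to the joint diagonalization algorithm of [3]. For symmetric $m\times m$ matrices $C_1,\dots,C_q$, it minimizes
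$$f(X)=\frac14\sum_{r=1}^q\|\operatorname{off}(X^\top C_rX)\|_F^2$$
over the invertible matrices with unit columns. Here $\operatorname{off}$ removes the diagonal. For $Z$ with zero diagonal, $\mu_X(Z)$ is $X(I+Z)$ with normalized columns. The block of a pair $\{i,j\}$ consists of the two entries $z_{ij},z_{ji}$.

**Theorem 4.** *Let $m\ge8$, $q=m(m+1)/2$ and $0<\varepsilon<1/\sqrt2$. There are symmetric matrices $C_r=\Lambda_r+\varepsilon E_r$, $r=1,\dots,q$, with no exact joint diagonalizer and with the following properties. The $\Lambda_r$ are diagonal and invertible, the $m$ vectors $((\Lambda_r)_{ii})_r$ are orthonormal, and the entries of the $E_r$ have modulus at most one. The identity is a nondegenerate local minimum of $f$, at which*

*(a) iterating any sweep that visits each pair once is at best linearly convergent in the worst case;*

*(b) some sweep with eleven additional steps is quadratically convergent.*

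*Proof.* Let $y_{ij}=((C_r)_{ij})_r\in\mathbb R^q$. We construct these $q$ vectors by prescribing their Euclidean inner products. The $y_{ii}$ are orthonormal and orthogonal to all off-diagonal $y_{ij}$, and the latter have norm $\varepsilon$.

By Example 1, choose a non-diagonal positive definite $4\times4$ matrix $\tilde H$, close to the identity, with unit diagonal and $P_{w_0}=0$. Let $\pi_a=\{2a-1,2a\}$ for $a=1,\dots,4$. For $a<b$, with $\pi_a=\{i,k\}$ and $\pi_b=\{j,l\}$, prescribe
$$y_{ij}\cdot y_{kl}=y_{il}\cdot y_{kj}=\tfrac14\tilde h_{ab},\qquad y_{ik}\cdot y_{jl}=-\tfrac14\tilde h_{ab}.\tag{9}$$
All remaining inner products between different vectors are zero. In particular, different vectors that share an index are orthogonal.

If $\tilde H$ is close enough to the identity, this Gram matrix is positive definite. So the vectors exist and form a basis of $\mathbb R^q$. After a rotation of $\mathbb R^q$, no entry of any $y_{ii}$ is zero. Let $\Lambda_r$ and $\varepsilon E_r$ be the diagonal and off-diagonal parts of $C_r$. The $C_r$ span all symmetric matrices, so they have no joint diagonalizer.

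With $z_i$ the $i$-th column of $Z$,
$$f(\mu_I(Z))=\frac14\sum_{i\ne j}\frac{\big|y_{ij}+\sum_kz_{ki}y_{kj}+\sum_lz_{lj}y_{il}+\sum_{k,l}z_{ki}z_{lj}y_{kl}\big|^2}{(1+|z_i|^2)(1+|z_j|^2)}.$$
The linear term vanishes by the orthogonality just noted. The quadratic term is
$$\frac{1-\varepsilon^2}2\sum_{k,i}z_{ki}^2+\frac12\sum_{i\ne j}\sum_{k,l}z_{ki}z_{lj}\,(y_{kj}\cdot y_{il}+y_{ij}\cdot y_{kl}).\tag{10}$$
The bracket equals $\varepsilon^2$ if $\{i,k\}=\{j,l\}$, and it vanishes if these pairs share exactly one index. For disjoint pairs, it is the sum of the inner products belonging to the other two pairings of the four indices. By (9), this sum is $\tilde h_{ab}/2$ for the pairs $\pi_a,\pi_b$, and zero in all other cases.

In each block use the basis $(e_ie_k^\top\pm e_ke_i^\top)/\sqrt2$. By (10), the Hessian is the direct sum of

- $\tilde H$ on the symmetric directions of $\pi_1,\dots,\pi_4$,
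- the identity on the other symmetric directions,
- $(1-2\varepsilon^2)$ times the identity on the skew-symmetric directions.

It is positive definite, so $I$ is a nondegenerate local minimum.

Apply $w_0$ to $\pi_1,\dots,\pi_4$ and visit every other pair once. The product of the projections vanishes on all three summands. This sweep has $15-4=11$ additional steps, which proves (b).

Now let $w$ visit each pair once. On the first summand, $P_w$ is the Gauss–Seidel matrix $J=I-(I+\tilde L)^{-1}\tilde H$, where $\tilde L$ is the strictly lower triangular part of $\tilde H$ in the order of visits. Hadamard's inequality gives $\det(I-J)=\det\tilde H<1$. Hence $J$ has spectral radius $\rho>0$, and $\|P_w^k\|\ge\rho^k$. By Lemma 2 there is $c>0$ such that, for all small $\eta$ and all $k\ge1$, some starting point within distance $\eta$ has error at least $\eta c^k$ after $k$ sweeps. This proves (a). ∎

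The noise in Theorem 4 is specially constructed, and the theorem makes no claim about random noise.
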